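# Most Turing Machines with a Read-Only Input Tape Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the density of universal machines among Turing machines with a read-only input tape and at least one work tape. As the number of states $n$ grows, almost every transition table either halts on no input or is universal. The proportion of universal tables converges to the survival probability $\theta$ of an explicit branching process. We always have $\theta>0.65$, and $0.76<\theta<0.99$ for binary machines with one work tape and left/right moves. If the simulator may signal completion without halting, the density is one. The input encoding inserts one word of length $O(\log n)$ after each symbol and adds a header and a footer. The slowdown is $O(\log n)$, which is optimal for this kind of simulation. The question and the idea of encoding the target in the input come from Liu, Andoni and Hsu, who showed that random transformers are universal.

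## 1 Introduction

We study the *density of universality*: the probability that a uniformly random Turing machine can, under a suitable input encoding, carry out every computation. Wolfram [13, p. 1126] raised the problem of estimating the density of universal systems. He noted that he knew no way to do so, nor even to show that the density cannot decrease as rules become more complicated. Riedel and Zenil [10, 14] gave experimental evidence that universality is pervasive. For $n$-state Turing machines, the only rigorous lower bound we know is $n^{-O(1)}$, obtained by requiring the table to contain a fixed universal machine.

Our question comes from the work of Liu, Andoni and Hsu [9] on transformers. They write the target model into the *input embedding*, so that the fixed model need not resemble it. They unroll the computation into paths, impose the constraints of all paths at once, and solve them with a sparse witness in which different paths use different coordinates. A nonvanishing determinant then transfers the solution to almost all weights.

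We follow them in writing the target into the input, now for Turing machines. Each instruction of the target becomes a path of $O(\log n)$ private states, and one input word steers the machine along all of these paths. The paths close up into a graph, so the simulation can run for unbounded time. A second moment argument takes the place of the determinant.

**Our contributions.** All results allow any fixed alphabet with at least two symbols and any fixed positive number of work tapes.

- **Random machines are programmable.**

  **Theorem 1.1** (Informal version of Theorem 3.1). *For every machine $T$, with probability $1-o(1)$ a random $n$-state machine has words $u,w$ of length $O(\log n)$ such that its run on $u\,x_0w\,x_1w\cdots$ follows the run of $T$ on $x_0x_1\cdots$ step by step.*

- **The density of universal machines.** A simulator that must halt needs a usable path to its halting state. Asymptotically, nothing else can go wrong.

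  **Theorem 1.2** (Informal version of Theorem 3.2). *With probability $1-o(1)$, a random machine halts on no input or is universal. The probability that it is universal converges to a constant $\theta\in(0.65,1)$.*

- **Other conventions.** Universality has positive lower density when heads can fall off one-way tapes. For machines with two or more tapes, all writable, weak universality has density one.

- **Lower bound.**

  **Theorem 1.3** (Informal version of Theorem 4.1). *Almost every machine needs slowdown $\Omega(\log n)$ to follow a target that has a branching loop.*

We do not determine the density for machines with a single tape.

### 1.1 Related work

**Density of universality.** The closest rigorous results concern cellular automata. Theyssier [11] and Boyer and Theyssier [3] proved that intrinsic universality has density one within families defined by local constraints or symmetries. Our distribution is uniform over all tables of the model.

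**Random Turing machines.** Hamkins and Miasnikov [8] showed that on a one-way tape, for any fixed input, almost every machine falls off the tape before repeating a state. Blank-tape halting is therefore decidable on a set of density one. They also observed that a constant fraction of tables never mention the halting state, which gives our upper bound on $\theta$. We use their comparison between the first steps of a run and a random walk. The difference is that our input is chosen after the machine. Bienvenu, Desfontaines and Shen [2] study the separate question of how many inputs of a fixed optimal machine halt.

**Random automata.** Friedman et al. [7] showed that short words in random permutations act transitively on tuples. Chapuy and Perarnau [5] used a second moment over words of logarithmic length to synchronize random automata. Exposing a random automaton gradually is also standard; see [4]. In our setting the machine additionally moves its heads and overwrites its memory at random. We control this with the confinement estimate behind the $\exp(-t^{1/3})$ return probability of lamplighter walks [12].

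## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. Fix an alphabet $\Gamma\supseteq\{0,1\}$ of size $g$, with blank $0$. Fix a number $k\ge1$ of work tapes and a move set $D=\{-1,1\}$ or $D=\{-1,0,1\}$. Constants may depend on these choices. Limits are taken as $n\to\infty$.

### 2.1 Standard machines

As is customary in complexity theory [1], tape $0$ is a read-only input tape and tapes $1,\dots,k$ are work tapes. Each is indexed by $\mathbb Z$ and has its own head. A *read* is an element of $\Gamma^{k+1}$. An *action* is an element of $\mathcal A=\Gamma^k\times D^{k+1}$, listing the symbols written and the moves. Put $A=|\mathcal A|$ and $Q=[n]\cup\{\mathsf{halt}\}$. An $n$-state machine is a table
$$\delta:[n]\times\Gamma^{k+1}\to Q\times\mathcal A .$$
A pair consisting of a state and a read is an *entry*.

The input is any word over $\Gamma$, written from cell $0$ of tape $0$. All other cells are blank. The machine starts in state $1$ with every head on cell $0$. We write $M_n$ for a uniformly random table.

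### 2.2 Universal machines

A target machine $T$ is *tidy* on $x=x_0\cdots x_{m-1}$ if its run satisfies three conditions:

- the work heads stay on nonnegative cells;
- before halting, the input head stays in $[0,m-1]$;
- if $T$ halts, its input head is on cell $m$, and all work cells at or to the right of the heads are blank.

**Definition 2.1.** A machine $M$ *tracks* $T$ with delay $N$ if there are words $u,w,v$, integers $t_0\ge0$, $W\ge1$, $o_1,\dots,o_k$, and an injection $\lambda$ from the states of $T$, including its halting state, into $[n]$, with the following property.

Suppose that $T$ is tidy on $x$ and that at time $t$ it is in state $q$ with heads at $h_0,\dots,h_k$. Then on input
$$u\;x_0w\;x_1w\;\cdots\;x_{m-1}w\;v,$$
at time $t_0+Nt$:

- $M$ is in state $\lambda(q)$;
- its input head is at $|u|+(|w|+1)h_0$, and its $j$th work head is at $o_j+Wh_j$;
- from cell $o_j$ onward, its $j$th work tape holds that of $T$, with $W-1$ blanks inserted after each symbol.

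We say that $M$ *simulates* $T$ if, in addition, whenever such a run of $T$ halts, $M$ goes on to halt without writing to the left of the work-head positions it has just reached.

Fix a standard universal machine $U$ that is tidy on self-delimiting codes of program–input pairs and leaves its output in self-delimiting form at the start of work tape $1$. We call $M$ *universal* if it simulates $U$. Such a machine computes every partial computable function under a simple encoding and decoding. In particular, its halting set is many-one complete.

## 3 Programming random machines

### 3.1 Tracking a target

**Theorem 3.1** (Tracking). *For every $T$ there is a constant $C_T$ such that, with probability $1-o(1)$, $M_n$ tracks $T$ with $|u|,|w|,|v|,N\le C_T\log n$ and $W\le C_T$.*

**Proof sketch.** Replace each entry of $T$ by a path of new states, called a *thread*. Its first step performs the action of $T$. Its other steps carry the input head across $w$ and the work heads across their padding, which must be left blank.

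The main issue is whether the choice of $w$ offers enough freedom to pay for this behavior. A randomly moving input head crosses $b$ cells in about $b^2$ steps with probability $1/\mathrm{poly}(b)$. During that time, a work head stays within $L$ cells and restores them with probability $\exp(-O(b^2/L^2+L))$. For $L=b^{2/3}$, each thread therefore costs a factor $\exp(-O(b^{2/3}))$. The $b$ input cells offer $2^b$ choices and never need restoring. For a large constant $b$, this pays for every thread at once. Repeating $\Theta(\log n)$ times also pays for ending each thread in the correct state. Appendices A–C give the proof.

### 3.2 The density of universal machines

Let $\mathcal T$ be the random rooted tree in which every node has, independently for each label in $\Gamma^{k+1}\times\mathcal A$, a $\mathrm{Poisson}(1/A)$ number of children with that label. The labels from a node up to the root form a sequence of reads and actions. The node is *live* if, for some initial tape contents, performing these actions produces these reads. Ancestors of live nodes are live. Define
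$$\theta=\Pr[\mathcal T\text{ has live nodes at every depth}],\qquad \mu=\Big(\frac1{|D|}\sum_{d\in D}g^{d}\Big)^{k+1}>1 .$$

**Theorem 3.2** (Density of universality). *Let $T$ have at least one tidy halting run. With probability $1-o(1)$, either $M_n$ halts on no input, or it simulates $T$ with the bounds of Theorem 3.1. Moreover,*
$$\lim_n\Pr[M_n\text{ is universal}]=\lim_n\Pr[M_n\text{ halts on some input}]=\theta,$$
*and*
$$1-\exp\!\big(-g^{k+1}(1-1/\mu)\big)\;\le\;\theta\;\le\;1-\exp(-g^{k+1}).\tag{1}$$

Thus every definition of universality that lies between "simulates $U$" and "halts on some input" has the same density $\theta$. So does having an undecidable halting set.

For $k=1$ and $D=\{-1,1\}$, inequality (1) gives $0.763<\theta<0.982$ when $g=2$, and $\theta>0.996$ when $g=3$. In every case $\theta\ge1-\exp(-52/49)>0.65$.

### 3.3 Beyond the standard model

**One-way tapes.** Under the convention of [8], moving left of cell $0$ aborts the computation.

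**Theorem 3.3.** *Under this convention, $\liminf_n\Pr[M_n\text{ is universal}]>0$.*

Hence, with either tape convention, no algorithm decides halting on all inputs for a density-one set of machines.

**Writable input.** Weak universality permits an infinite, ultimately periodic initial tape and does not require the simulator to halt. This is the sense in which Rule 110 is universal [6].

**Theorem 3.4.** *Let all $k+1\ge2$ tapes be writable. With probability $1-o(1)$, a uniformly random $n$-state machine is weakly universal. Specifically, there are a state and a computable encoding of program–input pairs as ultimately periodic contents of tape $0$, such that the machine enters that state exactly when the program halts on the input.*

Both theorems are proved in Appendix D.

## 4 Optimality

Call $T$ *branching* if it has a state $q$ and two different reads, each of which occurs in state $q$ during some tidy run that later returns to $q$. For example, a loop that copies arbitrary input bits makes a machine branching.

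**Theorem 4.1** (Lower bound on the delay). *For every branching $T$ there is $c_T>0$ such that, with probability $1-o(1)$, $M_n$ does not track $T$ with any delay $N\le c_T\log n$.*

Tracking requires two different loops through one state of $M_n$, and a random table has no short pair of such loops. The proof is in Appendix E.

## 5 Conclusion and future work

Once the target can be written into the input encoding, universality is typical for Turing machines with a read-only input tape. Up to a set of density zero, the exceptions are the machines that cannot halt.

The single-tape case remains open. There a thread must restore the program it reads, so the cost per thread is exponential in $b$ and our estimate gives nothing. We also do not know whether Theorem 3.4 holds with finite inputs.

## A Sparse witnesses

We may assume that $T$ moves every head at every step. Otherwise, insert a blank after every cell of every tape, replace a move $d\ne0$ by the two moves $d,d$, and replace a stay by $+1,-1$. This preserves tidiness. Tracking or simulating the new machine with $(w,N,W)$ does the same for $T$ with $(w0w,2N,2W)$.

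Let $E$ be two more than the number of entries of $T$.

### A.1 Rounds

Let $b,L,\tau$ be positive integers. Choose directions $d_0,\dots,d_k\in\{-1,1\}$, and measure the displacement of head $j$ in direction $d_j$. A *background* assigns a symbol to each displacement $0,\dots,L-1$ on each work tape. A *round* is a sequence of $\tau$ actions such that:

1. the input head has displacement in $[0,b-1]$ before time $\tau$, and displacement $b$ at time $\tau$;
2. each work head stays in $[0,L-1]$ and ends at $0$;
3. the last symbol written in each work cell, if any, is its background symbol.

A round reads all $b$ input cells that it crosses. If the work tapes agree with the background, it leaves them unchanged. Whether an action sequence is a round does not depend on the input symbols.

**Lemma A.1** (Rounds are plentiful). *There are $b,L,\tau$ and $\rho\in(0,1]$, depending only on $E$, such that*
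$$\rho\,2^{b/(E+1)}\ge2\tag{2}$$
*and, for all directions and backgrounds, there are at least $\rho A^\tau$ rounds.*

*Proof.* Take $b=\ell^3$ and $L=\ell^2$ with $\ell$ even. Under uniformly random actions, the heads perform independent random walks and the written symbols are independent and uniform.

By gambler's ruin, the input walk leaves $[0,b-1]$ at $b$ with probability $1/(b+1)$, and its expected exit time is at most $3b/2$. By Markov's inequality, the exit time exceeds $3b(b+1)$ with probability at most $1/(2(b+1))$. So for some $\tau\le3b(b+1)$, condition 1 has probability at least $1/(6b(b+1)^2)$. If $0\notin D$, this $\tau$ is even.

Let $P$ be the symmetric transition matrix of a walk killed on leaving $[0,L-1]$, and put $\gamma=\pi/(L+1)$. The unit vector with coordinates $\sqrt{2/(L+1)}\,\sin((i+1)\gamma)$ is an eigenvector with eigenvalue at least $\cos\gamma$. For even $t$, all terms in the spectral expansion of $P^t_{00}$ are nonnegative, so
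$$P^t_{00}\ge\tfrac2{L+1}\sin^2\!\gamma\,\cos^t\!\gamma .$$
If $\tau$ is odd, then $0\in D$ and $P^\tau_{00}\ge P_{00}^{\tau-1}/3$. Since $\tau\gamma^2=O(\ell^2)$, condition 2 has probability at least $\exp(-O(\ell^2))$.

Given the walks, condition 3 has probability at least $g^{-kL}$. We can therefore take $\rho=\exp(-O(\ell^2))$. Since $b=\ell^3$, inequality (2) holds for large $\ell$. ∎

Fix these constants, and put $R=\lceil2\log_2(n+1)\rceil$.

### A.2 Frames

We first expose a small part of the table, to obtain many ways to start and finish. A *$(B,K)$-frame* is an outcome of such an exposure with the following data.

- **Reserved states.** A set $X\subseteq Q$ containing $\mathsf{halt}$, with $|X|\le B$.

- **Entrances.** Distinct states $q_0,\dots,q_{K-1}\in X$. On inputs beginning with $0^i$, the revealed entries bring the input head to cell $i$ for the first time within $B$ steps, in state $q_i$. The $i$th *entrance entry* is the entry used next if cell $i$ holds $1$.

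- **Exits.** A further $K$ distinct states of $X$, a word $z$ with $|z|\le B$, a designated end of $z$, and words $y_1,\dots,y_k\in\Gamma^{2B+1}$. Suppose the machine is in any exit state, with its input head on that end of $z$ and work head $j$ on the center of $y_j$. Then the revealed entries make it halt, scanning only these words.

- **Remaining randomness.** A set $Q'\subseteq Q$ containing $Q\setminus X$ and the exits. Given the exposure, the entrance entries and all entries of states outside $X$ have independent uniform values in $Q'\times\mathcal A$. We call these entries *free*.

A *frame without exits* omits the third item.

### A.3 Threads

Fix a frame. Let $c=c_1\cdots c_R$, where each *chunk* $c_i$ lies in $\{0,1\}^b$. A *crossing* consists of $R$ consecutive rounds that take the input head across $c$, one chunk per round. Threads consist of crossings and *fixed steps*, whose actions are specified in advance. Unless stated otherwise, fixed steps write blanks and backgrounds are blank.

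**Instruction threads.** Put $w=0^Lc\,0^L$ and $W=2L+1$. For an entry of $T$ with moves $d=(d_0,\dots,d_k)$, the thread consists of:

1. one fixed step with the action of that entry;
2. $L$ fixed steps with moves $d$;
3. a crossing with directions $d$;
4. $L$ fixed steps with moves $d$.

The thread has $N=2L+1+R\tau$ steps. It moves the input head by $d_0(|w|+1)$ and work head $j$ by $d_jW$. After the first step it scans only one copy of $w$ and the work cells at displacements $1,\dots,2L$. It leaves those work cells blank.

**Entrance thread.** This consists of one fixed step, a crossing, and $2B$ fixed steps, with all directions $+1$. For entrance $i$, put $u=0^i\,1\,c\,0^{2B}$. At the entrance, the work heads and all nonblank work cells lie in $[-B,B]$. At the end of the thread, the input head is just past $u$, each work head is at a position $o_j>B$, and its tape is blank from there onward.

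**Exit thread.** This is present only if the frame has exits. It starts with the input head on the first cell of $v$, and with blanks at and to the right of every work head.

In $2B+1$ fixed steps the work heads move right and write $y_1,\dots,y_k$. In $B$ further fixed steps they move left, rewriting the same symbols. They are now one cell to the right of the centers. The input head moves right during all $3B+1$ steps.

From now on, fixed steps and backgrounds preserve the work contents, and rounds use direction $+1$ on the work tapes. There are two cases.

- If the designated end of $z$ is its first cell, put $v=0^{3B+2}c\,z$. Take one fixed step moving the input head right and the work heads left. Then cross $c$ rightward.
- Otherwise, put $v=0^{3B+1-|z|}z\,c\,0$. Cross $c$ rightward, take one fixed step moving all heads left, and cross $c$ leftward.

In both cases the heads end in the positions required by the exits. Without exits, let $v$ be empty.

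**The graph.** Form a directed graph $G$ with one vertex, called a *port*, for each state of $T$, including its halting state. Represent each thread by a path with one edge per step and with its own interior vertices. An instruction thread joins the two ports of its instruction. The entrance thread joins a new *source* to the initial port. The exit thread joins the halting port to a new *sink*.

Write $|G|$ for the number of edges. For fixed $B$, we have $|G|=O(\log n)$, and the number of fixed steps does not depend on $n$. There are at most $E$ threads, and each chunk is crossed in at most $E+1$ rounds.

### A.4 Witnesses

A *witness* $\omega$ consists of:

- the chunks;
- an action sequence for each round of $G$;
- an entrance state labeling the source, and an exit state labeling the sink;
- an injective labeling of the other vertices by states outside $X$.

Denote the whole labeling by $\lambda$. It is injective.

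These data determine a read $r_\eta$ and an action $a_\eta$ for every edge $\eta$, by performing its thread on the tape contents described above. On the first edge of an instruction thread, $r_\eta$ is the read of the corresponding entry of $T$. An edge $\eta$ from $\xi$ to $\xi'$ makes the *demand*
$$\delta(\lambda(\xi),r_\eta)=(\lambda(\xi'),a_\eta).$$
Different edges make demands on different entries, because they either have different tails or leave one port with different reads. Every demand is on a free entry and asks for a value in $Q'\times\mathcal A$.

**Lemma A.2.** *If the table meets all demands of a witness, the machine tracks $T$. If the frame has exits, it simulates $T$. For fixed $B$ and large $n$, the bounds of Theorem 3.1 hold with $C_T$ independent of $B$ and $K$.*

*Proof.* The machine reaches the chosen entrance and follows the entrance thread. This establishes Definition 2.1 at $t=0$.

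Suppose the definition holds at a time $t$ before $T$ halts. Then the machine has the same read as $T$, so it enters the corresponding instruction thread. By tidiness, the copy of $w$ and the blank padding that this thread must cross are present. The machine therefore follows the thread to its end, which establishes the definition at $t+1$.

If $T$ halts, tidiness supplies the starting conditions of the exit thread. The machine follows that thread and then halts, without writing to the left of where the thread began.

Finally, $W=2L+1$, and each of $|u|,|w|,|v|,N$ is at most $R(b+\tau)+O(B+L)$. ∎

## B A random table meets a witness

**Proposition B.1.** *There is a constant $C$, depending on $T$ but not on $B$ or $K$, with the following property. For fixed $B,K$, conditionally on any $(B,K)$-frame, with or without exits, the table meets all demands of some witness with probability at least $(1+C/K)^{-2}-o(1)$. The error term is uniform over frames.*

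*Proof.* Draw a witness $\omega$ by making all of its choices independently and uniformly. Put $\nu=|Q'|$, so that $n-B\le\nu\le n+1$. Define a function of the table by
$$Z=(\nu A)^{|G|}\,\Pr_\omega[\delta\text{ meets all demands of }\omega].$$
Each witness makes $|G|$ demands on distinct free entries, so $\mathbb EZ=1$. Since $\Pr[Z>0]\ge1/\mathbb EZ^2$, it suffices to bound $\mathbb EZ^2$.

**Expand over common demands.** Let $\omega'$ be an independent witness. Let $J$ be the set of edges whose demand under $\omega'$ is also a demand of $\omega$. The probability that the table meets both witnesses is either $0$ or $(\nu A)^{-2|G|+|J|}$. Hence
$$\mathbb EZ^2\le\mathbb E_{\omega,\omega'}(\nu A)^{|J|}.$$

Fix $\omega$. For a set $F$ of edges and an injection $\psi$ from $F$ to the edges of $G$, let $\mathrm{wt}(F,\psi)$ be $(\nu A)^{|F|}$ times the probability that each $\eta\in F$ makes under $\omega'$ the demand that $\psi(\eta)$ makes under $\omega$. Then
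$$\mathbb E_{\omega'}(\nu A)^{|J|}\le\sum_{F,\psi}\mathrm{wt}(F,\psi).\tag{3}$$

**Count the pairs.** A *segment* of $F$ is a maximal run of consecutive edges of $F$ within one thread. Suppose $\mathrm{wt}(F,\psi)>0$. Since the labeling of $\omega$ is injective, $\psi$ maps each segment to a directed walk with no repeated edge.

A segment is determined by its first and last edges. Its image is determined by its first edge and by the threads it enters at ports. It makes at most $E$ such choices, each among at most $E$ threads. Thus there are at most $(E^E|G|^3)^s$ pairs of positive weight with $s$ segments.

**Bound one weight.** Suppose $F$ has $s$ segments and contains $\phi$ fixed steps and $f$ complete rounds. Suppose it touches $\iota\in\{0,1,2\}$ of the source and sink, and $V$ other vertices. The event defining $\mathrm{wt}(F,\psi)$ imposes three requirements on $\omega'$.

*Labels.* The labels of all touched vertices are prescribed. Since $V=O(\log n)$, this has probability at most
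$$K^{-\iota}(n-B-V)^{-V}\le(1+o(1))K^{-\iota}\nu^{-V}.$$

*Actions.* By Lemma A.1, a uniform round takes prescribed actions at $i$ given steps with probability at most $A^{-i}/\rho$. A round that meets $F$ without being contained in it includes the first or last edge of a segment. So $F$ meets at most $f+2s$ rounds, and the actions agree with probability at most
$$A^{-(|F|-\phi)}\rho^{-f-2s}.$$

*Reads.* Given the actions, the prescribed reads of a complete round determine its chunk. The $f$ complete rounds involve at least $f/(E+1)$ different chunks. The chunks are independent of the labels and actions, so the conditional probability is at most $2^{-bf/(E+1)}$.

Multiplying these bounds and applying (2) gives
$$\mathrm{wt}(F,\psi)\le(1+o(1))\,K^{-\iota}A^{\phi}\rho^{-2s}\,2^{-f}\,\nu^{|F|-V}.\tag{4}$$

**Negligible terms.** Let $s_0$ count the segments containing neither end of their thread. Let $s_2$ count the segments that are entire threads. Let $p$ count the ports touched by $F$.

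A segment with $l$ edges touches $l+1$, $l$ or $l-1$ interior vertices, according as it contains zero, one or two ends of its thread. Different segments share no interior vertex. Therefore
$$V=|F|+s_0-s_2+p.$$
Every thread contains at least $R$ rounds, so $2^{-f}\le2^{-Rs_2}\le\nu^{-2s_2}$. Since $\phi$ is bounded independently of $n$, (4) yields
$$\mathrm{wt}(F,\psi)\le O(1)\,\rho^{-2s}\,\nu^{-(s_0+s_2+p)} .$$
Also $s_0\ge s-2E$. Put $\Lambda=E^E|G|^3\rho^{-2}=O(\log^3n)$. The terms of (3) with $s_0+s_2+p\ge1$ then sum to at most
$$O(1)\sum_{s\ge1}\Lambda^s\,\nu^{-\max(1,\,s-2E)}=o(1).$$

**Remaining terms.** If $s_0=s_2=p=0$, then $F$ consists of a proper initial part of the entrance thread and a proper final part of the exit thread. Either part may be empty. Only the source carries an entrance label, and only the sink carries an exit label. Threads do not branch internally, so $\psi$ is the identity on $F$.

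Here $V=|F|$. Apart from the factor $1+o(1)$, the bound (4) is a product of one factor for each part, and an empty part contributes $1$.

A part of length $1\le l\le R\tau$ contains at most one fixed step and at least $\lfloor(l-1)/\tau\rfloor$ complete rounds. These lengths contribute at most
$$K^{-1}A\rho^{-2}\sum_{l\ge1}2^{-\lfloor(l-1)/\tau\rfloor}=\frac CK,\qquad C:=2\tau A\rho^{-2}.$$
Longer parts contain at least $R$ complete rounds and contribute $O(|G|2^{-R})=o(1)$ in total.

Hence $\mathbb EZ^2\le(1+C/K)^2+o(1)$. ∎

## C Proofs of Theorems 3.1 and 3.2

### C.1 Entrances and the proof of Theorem 3.1

Fix $K$ and $\varepsilon>0$. By recurrence, there is $B_1$ such that a walk with uniform steps in $D$ reaches $K-1$ within $B_1$ steps with probability at least $1-\varepsilon$.

Run $M_n$ on blank input, revealing entries as they are used. Stop when the input head reaches cell $K-1$ or after $B_1$ steps. With probability $1-o(1)$, the states visited are distinct and different from $\mathsf{halt}$. As long as this holds, the actions are independent and uniform. So with probability at least $1-\varepsilon-o(1)$, the head reaches cell $K-1$ through distinct nonhalting states.

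Let $q_i$ be the state on first arrival at cell $i$. This state is visited only once, with input symbol $0$. Its entrance entry is therefore unrevealed. Let $X$ consist of the visited states and $\mathsf{halt}$, and let $Q'=Q$. This is a $(B_1+2,K)$-frame without exits.

By Proposition B.1 and Lemma A.2, the conclusion of Theorem 3.1 has probability at least $(1-\varepsilon)(1+C/K)^{-2}-o(1)$. Since $\varepsilon$ and $K$ are arbitrary, the theorem follows. ∎

### C.2 The backward tree

Consider a live node of $\mathcal T$ of positive depth. Along its sequence of steps, head $j$ starts at a position $h_j$ and scans an interval $I_j\ni h_j$. The reads determine the initial contents of $I_j$ and place no restriction on other cells.

Passing to a child prepends a step. If that step has moves $d$, head $j$ now starts at $h_j-d_j$. The child is live exactly when both of the following hold:

- the input symbol read is the required one whenever $h_0-d_0\in I_0$;
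- the symbol written on work tape $j$ is the required one whenever $h_j-d_j\in I_j$.

The $k$ work symbols read are unrestricted. Thus the expected number of live children with moves $d$ is
$$|D|^{-(k+1)}\,g^{\#\{j\,:\,h_j-d_j\notin I_j\}}.\tag{5}$$

**Lemma C.1.** *Inequality (1) holds.*

*Proof.* The root has $\mathrm{Poisson}(g^{k+1})$ children, all live. This gives the upper bound. For the lower bound, it suffices to show that each of them has live descendants at every depth with probability at least $1-1/\mu$.

Prune the live descendants of such a node as follows. Whenever $h_j-d_j>\max I_j$, keep only children whose input read (if $j=0$) or written symbol (if $j\ge1$) is $0$. In (5), only the tapes with $h_j-d_j<\min I_j$ now contribute a factor $g$.

Give each node the weight $\prod_{j=0}^k g^{-(h_j-\min I_j)}\le1$. For a child with moves $d$, tape $j$ multiplies the product of expected number and weight by $g^{d_j}/|D|$. Indeed, either its weight factor changes by $g^{d_j}$, or $h_j=\min I_j$ and $d_j=1$, in which case the factor $g$ comes from (5).

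Let $S_t$ be the total weight $t$ levels below the starting node, so that $S_0=1$. Given the first $t$ levels, $S_{t+1}$ has mean $\mu S_t$. It is a sum of independent Poisson variables with coefficients at most $1$, so its conditional variance is at most $\mu S_t$. Therefore
$$\mathbb E\,(S_t/\mu^t)^2\le1+\sum_{i\ge1}\mu^{-i}=\frac{\mu}{\mu-1}.$$
It follows that $\Pr[S_t>0]\ge1-1/\mu$ for every $t$. ∎

Call a live node of positive depth *extremal* if $h_0$ is an endpoint of $I_0$.

**Lemma C.2.** *Fix $K$. Almost surely, if $\mathcal T$ has live nodes at every depth, it has $K$ extremal siblings with the same label.*

*Proof.* A live child that is not extremal has the same interval $I_0$ as its parent. So if no extremal node has depth greater than $m$, every live node has $|I_0|\le m$.

From a live node with $|I_0|\le m$, prepending $m$ live steps with input move $+1$ produces an extremal node. By (5), suitable labels always exist. Such a descendant is therefore present with probability at least $(1-\exp(-1/A))^m$. Applying this successively at depths $m,2m,\dots$ shows that survival with no extremal node beyond depth $m$ has probability zero.

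Thus, on survival, extremal nodes almost surely occur at infinitely many depths. Each extremal node has a label whose children are extremal, namely a live label with $h_0-d_0\notin I_0$. It has at least $K$ children with that label with probability $\Pr[\mathrm{Poisson}(1/A)\ge K]>0$. The conditional Borel–Cantelli lemma completes the proof. ∎

### C.3 Proof of Theorem 3.2

**Explore backward.** Set $X_0=\{\mathsf{halt}\}$. At stage $t\ge1$, reveal every entry whose next state lies in $X_{t-1}$. Let $X_t$ consist of $X_{t-1}$ and the states owning these entries. Given this information, the other entries are independent and uniform on $(Q\setminus X_{t-1})\times\mathcal A$.

While the explored set is bounded, the number of entries with a given label that point to a given newly found state is binomial. It has $n-O(1)$ trials and success probability $1/((n-O(1))A)$. These counts converge jointly to independent $\mathrm{Poisson}(1/A)$ variables. In a bounded exploration, the probability of finding a state twice, or of finding state $1$, is $O(1/n)$.

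Consequently, for fixed $t$ there is a coupling under which, with probability $1-o(1)$, the revealed entries form exactly the first $t$ levels of $\mathcal T$ and $1\notin X_t$.

**Upper bound.** Suppose the coupling succeeds and $M_n$ halts on some input. Since $1\notin X_t$, the run has more than $t$ steps. Its last $t$ steps all use revealed entries, so they exhibit a live node of depth $t$. Letting $t\to\infty$ gives
$$\limsup_n\Pr[M_n\text{ halts on some input}]\le\theta.\tag{6}$$

**Lower bound.** Fix $K$ and $\varepsilon\in(0,\theta)$. Stop the exploration at the first stage $\sigma$ that produces $K$ extremal siblings with one label. By Lemma C.2 and the coupling, there is $B_2$ such that, with probability at least $\theta-\varepsilon-o(1)$, this happens with $|X_\sigma|\le B_2$, with $1\notin X_\sigma$, and with the revealed entries forming a tree.

The siblings share one sequence of $\sigma\le B_2$ reads and actions leading to $\mathsf{halt}$. They serve as exits. Take $z$ to be the required contents of $I_0$. Extremality places the input head on one end of $z$. Take $y_j$ to be the required contents of $I_j$, padded with blanks so that $h_j$ is the center. Put $Q'=Q\setminus X_{\sigma-1}$, which contains the exits.

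Now perform the forward exposure of Section C.1. The entries it reveals are uniform on $Q'\times\mathcal A$, and with probability $1-o(1)$ the run avoids $X_\sigma$. With conditional probability at least $1-\varepsilon-o(1)$, we obtain a $(B_1+B_2+2,K)$-frame whose reserved set consists of $X_\sigma$ and the visited states.

By Proposition B.1 and Lemma A.2, $M_n$ simulates $T$ within the stated bounds with probability at least
$$(\theta-\varepsilon)(1-\varepsilon)(1+C/K)^{-2}-o(1).$$
Since $\varepsilon$ and $K$ are arbitrary, the lower limit of this probability is at least $\theta$.

Because $T$ has a tidy halting run, a machine that simulates it halts on some input. By (6), both events have probability tending to $\theta$, and their difference has probability $o(1)$. Taking $T=U$ and applying Lemma C.1 completes the proof. ∎

## D Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Take $T=U$ and $K=1$. With probability $1-\exp(-g^{k+1})-o(1)$, the first backward stage finds an entry leading to $\mathsf{halt}$ and does not find state $1$. For a large constant $B$, this happens with $|X_1|<B$ with probability bounded away from zero. The state owning that entry is an exit. The initial configuration is an entrance, with no forward exposure needed.

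Proposition B.1 gives a witness with conditional probability at least $(1+C)^{-2}-o(1)$. No head moves left of cell $0$ in the resulting simulation. The entrance thread uses direction $+1$ throughout. Instruction threads stay between encoded cells, by tidiness. The exit thread stays on positive cells and is followed by a single halting step. The simulation is therefore valid on one-way tapes. ∎

**Theorem 3.4.** Choose a target $U'$ whose input head moves right at every step and whose work heads stay on nonnegative cells. It copies a suitably spaced self-delimiting code to a work tape, ignores its input from then on, and runs the coded program. The doubling in Appendix A preserves these properties.

Repeat the proof of Theorem 3.1 with $\mathcal A=\Gamma^{k+1}\times D^{k+1}$. Let fixed steps write $0$ on tape $0$, and let rounds write anything there. The proportion of action sequences that are rounds is unchanged.

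The proof used the read-only property in two places, and both remain valid:

- A witness determines the reads of each thread. This still holds because every copy of $w$ is untouched until its only crossing.
- The reads of a complete round determine its chunk. This still holds because the first visit to each cell reads its original symbol.

So with probability $1-o(1)$, the machine follows $U'$ for its entire run on the tape $u\,x_0w\,x_1w\cdots$, where $x$ is a code followed by blanks. This tape is a finite word followed by $(0w)^\infty$. Labels are distinct and differ from the states visited before the entrance. Hence the machine enters the label of the halting port exactly when $U'$ halts. ∎

## E Proof of Theorem 4.1

View the table as a directed multigraph with one edge per entry. Let $h$ bound the return times in the two runs that show $T$ is branching.

If $M_n$ tracks $T$ with delay $N$, there are two closed walks from $\lambda(q)$, each of length at most $hN$, that begin with different entries. Erase loops from the first to obtain a directed cycle beginning with its first entry. Stop the second when it first returns to this cycle, and erase its loops. This gives a cycle and an attached path, of lengths $l_1,l_2\le hN$, all of whose entries are distinct.

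For given $l_1,l_2$, there are $n$ choices of the initial state and $g^{(k+1)(l_1+l_2)}$ choices of the reads. Reveal the entries in order. The last entry of the cycle closes it with probability at most $1/n$. The last entry of the path meets the cycle with probability at most $l_1/n$. So the probability that such a pair exists with $l_1,l_2\le H$ is at most
$$H^3g^{2(k+1)H}/n .$$
This is $o(1)$ for $H=\log n/(3(k+1)\log g)$. We may therefore take $c_T=1/(3h(k+1)\log g)$. ∎
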